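# A short proof of Colao's convergence rates for viscosity iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [5], Colao proved strong convergence of the viscosity iteration for a quasi-nonexpansive map $T$ in a $q$-uniformly smooth Banach space, $1<q\le 2$. He assumed that the steps tend to zero and have divergent sum, and that some fixed point satisfies a variational inequality on the range of $T$. For the steps $1/n$ he obtained three rates, according to the size of the contraction coefficient. We give a short proof of the whole theorem, starting from the definition of the modulus of smoothness. It needs no preliminary bound on the iterates and no quoted lemma on real sequences, and all three rates come from one telescoping sum. A two-dimensional example shows that each rate is attained.

**Key Words and Phrases:** Viscosity iteration, quasi-nonexpansive mapping, rate of convergence, modulus of smoothness.

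**2020 Mathematics Subject Classification:** 47J26, 47H09, 46B20.

## 1. Introduction

Many quantitative results on fixed point iterations concern the residual $\|x_n-Tx_n\|$ of a nonexpansive map $T$. Baillon and Bruck [1] and Cominetti, Soto and Vaisman [6] estimated it for the Krasnoselskii–Mann iteration. Sabach and Shtern [10] did so for the viscosity iteration
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n,$$
in which $f$ is a contraction with coefficient $\kappa<1$.

Estimates for the distance from $x_n$ to its limit use additional hypotheses. Barros, Guigues, Behling and Santos [2] and Sulaver [11] work under Hölder error bounds, in Euclidean and Hilbert spaces respectively. Colao [5] works in a $q$-uniformly smooth space and assumes that a fixed point $\tilde p$ satisfies the variational inequality associated with $f$ on the whole range of $T$. For $\alpha_n=1/n$ he finds different rates for $\kappa<1/q$, $\kappa=1/q$ and $\kappa>1/q$.

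The proof in [5] is the only earlier one that we know. It first bounds the iterates and then expands $\|x_{n+1}-\tilde p\|^q$ by Xu's inequality for $q$-uniformly smooth spaces [13]. Linearizing the resulting coefficient leaves a remainder whose treatment depends on the sign of $1-\kappa q$. Convergence is deduced from Xu's lemma on recursive inequalities [14], and the rates from the three cases of Chung's lemma [4].

The purpose of this note is to prove the same theorem without these tools. The simplification comes from applying smoothness only to the fixed vector $f(\tilde p)-\tilde p$, and not to $f(x_n)-\tilde p$. We write $x_{n+1}-\tilde p$ as a convex combination of two vectors whose norms are at most $R$ and $\kappa R$, with the same $R$. For $r_n=\|x_n-\tilde p\|$ and $\alpha_n\le 1/2$, this gives
$$r_{n+1}^q\le\big(1-(1-\kappa)\alpha_n\big)^q\,\big(r_n^q+D\alpha_n^q\big).$$
The constant $D$ does not depend on the iterates, so their boundedness is not needed. For $\alpha_n=1/n$ the factored form telescopes, and the three rates are the three possible orders of growth of $\sum_{k<n}k^{-\kappa q}$.

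## 2. Preliminaries

### 2.1. Uniformly smooth spaces

Let $X$ be a real Banach space and let $q\in(1,2]$. The space is *$q$-uniformly smooth* if, for some $c>0$ and all $t\ge0$,
$$\rho(t):=\sup\left\{\frac{\|x+y\|+\|x-y\|}{2}-1:\ \|x\|\le1,\ \|y\|\le t\right\}\le ct^q.$$
By scaling, we then have
$$\|z+w\|+\|z-w\|\le 2\|z\|+2c\,\|w\|^q\|z\|^{1-q}\qquad(z\ne0).\tag{2.1}$$
We write $j_q(y)$ for the functional with $\langle y,j_q(y)\rangle=\|y\|^q$ and $\|j_q(y)\|=\|y\|^{q-1}$, which is unique in a smooth space.

We need one geometric fact. Its statement is known: it follows from Xu's inequality [13], and it is a one-sided form of the Pythagorean inequalities discussed in [3]. We derive it directly from (2.1). Combining (2.1) with the bound $\|y-h\|\ge\|y\|$ is also a known device; see [7, Lemma 3.1] and compare [8].

**Lemma 2.1.** *Let $X$ be $q$-uniformly smooth, with $q\in(1,2]$, and put $K=16c$. Then*
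$$\|y+h\|^q\le\|y\|^q+K\|h\|^q\qquad\text{whenever }\langle h,j_q(y)\rangle\le0.\tag{2.2}$$

*Proof.* We may assume that $z:=y+h\neq0$. From $\|y\|^q\le\langle y-h,j_q(y)\rangle$ we get $\|y\|\le\|y-h\|$. Since $z+2h=3z-2y$ and $z-2h=y-h$, the triangle inequality and (2.1) give
$$3\|z\|-\|y\|\le\|z+2h\|+\|z-2h\|\le2\|z\|+8c\,\|h\|^q\|z\|^{1-q}.$$
Hence, by convexity of $t\mapsto t^q$,
$$\|z\|^q-\|y\|^q\le q\|z\|^{q-1}\big(\|z\|-\|y\|\big)\le16c\,\|h\|^q.\qquad\square$$

### 2.2. Nonexpansive maps and iterations

Let $C\subset X$ be nonempty, closed and convex. A map $T:C\to C$ is *quasi-nonexpansive* if its fixed point set $Fix(T)$ is nonempty and $\|Tx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in Fix(T)$. For $\kappa\in[0,1)$, a map $f:C\to C$ is a *$\kappa$-contraction* if $\|f(x)-f(y)\|\le\kappa\|x-y\|$ for all $x,y\in C$.

The viscosity iteration is due to Moudafi [9] in Hilbert spaces and was extended to uniformly smooth spaces by Xu [15]. As in [5], we use only two conditions on the steps:

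(M1) $\alpha_n\to0$;

(M2) $\sum_{n}\alpha_n=\infty$.

The idea of treating $f(\tilde p)$ as a fixed anchor and $f(x_n)-f(\tilde p)$ as a perturbation appears in Suzuki's reduction of viscosity iterations to Halpern iterations for nonexpansive maps [12]. We use it within a single step, where quasi-nonexpansiveness is enough. The two scalar devices below, subtracting $\varepsilon$ and multiplying by a power of $n$, are standard in proofs of lemmas such as those in [14] and [4].

## 3. Main results

The following is [5, Theorem 3.1]. We allow $\alpha_n\in[0,1]$, so that the choice $\alpha_n=1/n$ is admissible from $n=1$.

**Theorem 3.1** (Colao). *Let $C$ be a nonempty closed convex subset of a $q$-uniformly smooth Banach space, where $q\in(1,2]$. Let $T:C\to C$ be quasi-nonexpansive and let $f:C\to C$ be a $\kappa$-contraction, $\kappa\in[0,1)$. Assume that $\tilde p\in Fix(T)$ satisfies*
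$$\langle(I-f)\tilde p,\,j_q(y-\tilde p)\rangle\ge0\qquad\text{for all }y\in T(C).\tag{3.1}$$
*Let $\{\alpha_n\}\subset[0,1]$ satisfy* (M1) *and* (M2)*, let $x_1\in C$, and set*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n.\tag{3.2}$$
*Then $x_n\to\tilde p$ in norm, and $\tilde p$ solves the variational inequality $\langle(I-f)\tilde p,j_q(p-\tilde p)\rangle\ge0$, $p\in Fix(T)$. If $\alpha_n=1/n$, then*
$$\|x_n-\tilde p\|=\begin{cases}O\big(n^{-(1-1/q)}\big)&\text{if }\kappa<1/q,\\[2pt] O\big(n^{-(1-1/q)}(\log n)^{1/q}\big)&\text{if }\kappa=1/q,\\[2pt] O\big(n^{-(1-\kappa)}\big)&\text{if }\kappa>1/q.\end{cases}\tag{3.3}$$

*Proof.* The variational inequality holds because $Fix(T)\subset T(C)$. Put
$$r_n=\|x_n-\tilde p\|,\qquad \beta=1-\kappa,\qquad v=f(\tilde p)-\tilde p,\qquad D=4K\|v\|^q.$$

*One step.* Suppose that $\alpha_n\le1/2$. Let $R=(r_n^q+D\alpha_n^q)^{1/q}$ and write
$$x_{n+1}-\tilde p=(1-\alpha_n)\Big[Tx_n-\tilde p+\frac{\alpha_n}{1-\alpha_n}\,v\Big]+\alpha_n\big[f(x_n)-f(\tilde p)\big].$$
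We have $\|Tx_n-\tilde p\|\le r_n$, and (3.1) says that $\langle v,j_q(Tx_n-\tilde p)\rangle\le0$. Since $(1-\alpha_n)^{-q}\le 4$, Lemma 2.1 shows that the first bracket has norm at most $R$. The second has norm at most $\kappa r_n\le\kappa R$. Thus $r_{n+1}\le(1-\beta\alpha_n)R$, that is,
$$r_{n+1}^q\le(1-\beta\alpha_n)^q\,\big(r_n^q+D\alpha_n^q\big).\tag{3.4}$$

*Convergence.* Let $\varepsilon>0$. By (M1), there is $m$ such that $\alpha_n\le1/2$ and $D\alpha_n^q\le\varepsilon\beta\alpha_n$ for all $n\ge m$. For these $n$, (3.4) gives $r_{n+1}^q-\varepsilon\le(1-\beta\alpha_n)(r_n^q-\varepsilon)$, and so
$$r_{n+1}^q\le\varepsilon+r_m^q\prod_{k=m}^n(1-\beta\alpha_k).$$
The product tends to $0$ by (M2). As $\varepsilon$ is arbitrary, $r_n\to0$.

*Rates.* Let $\alpha_n=1/n$ and $n\ge2$. Multiply (3.4) by $(n+1)^{\beta q}$ and use $(1+1/n)^\beta(1-\beta/n)\le e^{\beta/n}e^{-\beta/n}=1$. This gives
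$$(n+1)^{\beta q}\,r_{n+1}^q\le n^{\beta q}\,r_n^q+Dn^{-\kappa q}.$$
Summing, we obtain
$$r_n\le\frac1{n^{1-\kappa}}\Big(4r_2^q+D\sum_{k=2}^{n-1}k^{-\kappa q}\Big)^{1/q}.$$
The sum is $O(n^{1-\kappa q})$, $O(\log n)$ or $O(1)$ according as $\kappa q<1$, $\kappa q=1$ or $\kappa q>1$. This is (3.3). $\square$

For a constant map $f$ the telescoping is even more direct. It gives a version of [5, Corollary 3.2] with no remainder term and no supremum over the iterates.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, let $f\equiv u\in C$ and $\alpha_n=1/n$. If $K$ is any constant for which (2.2) holds, then*
$$\|x_{n+1}-\tilde p\|\le\frac{K^{1/q}\,\|u-\tilde p\|}{n^{1-1/q}}\qquad(n\ge1).$$

*Proof.* We have $n(x_{n+1}-\tilde p)=(n-1)(Tx_n-\tilde p)+(u-\tilde p)$. Since $j_q(\lambda y)=\lambda^{q-1}j_q(y)$ for $\lambda\ge0$, (3.1) and (2.2) yield
$$n^qr_{n+1}^q\le(n-1)^qr_n^q+K\|u-\tilde p\|^q.$$
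Summing gives $n^qr_{n+1}^q\le nK\|u-\tilde p\|^q$. $\square$

**Remark 3.3.** For every $q\in(1,2]$ and $\kappa\in[0,1)$, there is an example attaining the order in (3.3). Let $C=X=\mathbb R^2$ with the $\ell^q$ norm, which is $q$-uniformly smooth, and let $e_1,e_2$ be the standard basis. Put
$$Tx=\|x\|e_1,\qquad f(x)=\kappa\|x\|e_1+e_2,\qquad\tilde p=0.$$
Then $T$ is nonexpansive and $f$ is a $\kappa$-contraction. Condition (3.1) holds with equality, because $\langle e_2,j_q(te_1)\rangle=0$ for $t\ge0$. With $\alpha_n=1/n$ and the notation above, $x_{n+1}=(1-\beta/n)r_ne_1+e_2/n$, so
$$r_{n+1}^q=(1-\beta/n)^qr_n^q+n^{-q}.$$
Bernoulli's inequality $1-\beta/n\ge(1-1/n)^\beta$ gives $n^{\beta q}r_{n+1}^q\ge(n-1)^{\beta q}r_n^q+n^{-\kappa q}$. Therefore
$$r_{n+1}\ge\frac1{n^{1-\kappa}}\Big(\sum_{k=1}^nk^{-\kappa q}\Big)^{1/q},$$
which matches (3.3) in all three cases, including the logarithm.
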